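# Inner-Product Incremental Extreme Learning Machines with Few Stored Networks: The Optimal Convergence Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract** The length-changeable incremental extreme learning machine (LCI-ELM) treats the existing network as one unit and combines it with a few new random nodes. We determine how fast any scheme of this kind can converge in the worst case. A *Gram learner* stores $m$ whole networks, meets each node once, and forms linear combinations using only inner products among the target, the stored networks and the new node. Its arithmetic is exact, and its decision rule and scalar memory are unrestricted. For every $\varepsilon\in(0,1)$ and all large $n$, we construct a Gaussian law for the nodes and the target in dimension at most $n^{\varepsilon}$. Full least squares is exact after $n^{\varepsilon}$ nodes, but with high probability every Gram learner with $m\le n^{\varepsilon^2/500}$ has squared error at least $n^{-2-\varepsilon}$ after $n$ nodes. An accelerated scheme with two stored networks has expected squared error $O(n^{-2+2\varepsilon})$ on the same problem, so the exponent 2 is sharp. The lower bound also holds for logistic and tanh nodes with small Gaussian weights on a suitable training set. Finally, for any prescribed $2\le m(n)=n^{o(1)}$, we give one problem on which full least squares converges faster than every power of $n$, while the best Gram learner has expected squared error $n^{-2+o(1)}$.

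**Keywords** single-hidden-layer feed-forward network, incremental extreme learning machine, random hidden node, convergence rate, lower bound

## 1 Introduction

A single-hidden-layer feed-forward network with $n$ hidden nodes computes

$$f_n=\sum_{j=1}^n\beta_jg_j,\qquad g_j=G(\cdot,\boldsymbol a_j,b_j).$$

An extreme learning machine (ELM) draws the parameters $(\boldsymbol a_j,b_j)$ at random and fits only the output weights $\beta_j$. Incremental versions differ in how much of the fit they repeat when a node arrives. I-ELM [2] and its variants CI-ELM [3] and EI-ELM [4] compute a few inner products per node. EM-ELM [5] refits all the weights, at a cost per node that grows with the network.

Wu, Liu and Jiang [1] proposed LCI-ELM as a compromise. It projects the target onto the span of the current network and a block of new nodes. They studied convergence without giving a rate, and asked for better block schedules and for other ways of adding nodes. Behind both requests lies one question: *can a learner that handles its old nodes only through a few whole networks converge as fast as EM-ELM, and if not, how fast can it be?*

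The classical guarantee for schemes that rescale the current network is a squared error of order $1/n$ [6, 7]. Full refitting benefits from the decay of the spectrum of the nodes [8], and attains high algebraic orders for smooth activations and targets [9, 10]. Momentum gives rates of order $1/n^2$ in stochastic least squares [11–13].

We prove that the exponent 2 cannot be improved by any rule in the class of *Gram learners* (Definition 1) with few stored networks. This holds even when the nodes span a space of dimension $D\le n^\varepsilon$ and the learner knows their law. The lower bound, Theorem 2, is the main result. The matching upper bound, Theorem 1, adapts the acceleration argument of [11–13].

The difficulty is that $n$ is an arbitrarily large power of $D$. The learner has therefore seen a spanning set of nodes many times over. Earlier lower bounds do not give the result in this regime.

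- Oracle lower bounds for quadratic problems [14, 15], including those for spectra with several bands [16], need a dimension larger than the number of steps.
- For isotropic Gaussian regression with limited memory, Sharan, Sidford and Valiant [17] proved that accuracy $\eta$ needs $\Omega(D\log\log(1/\eta))$ samples. This was improved to $\Omega(D\log(1/\eta))$ in [18]. Both bounds allow exponential convergence. A polynomial dependence on the condition number is conjectured in [17]. These works limit the number of bits, whereas we limit the operations on vectors, and we make no claim about that conjecture.
- Blanchard [19] proved polynomial dependence on the accuracy under memory limits, for feasibility problems with a specially constructed separation oracle.
- Following Greenbaum [20], Musco, Musco and Sidford [21] showed that a polynomial that is small on tiny intervals around a few eigenvalues can need degree polynomial in the condition number. This is the closest phenomenon to ours. It does not constrain a learner that measures the noise in its vectors exactly and reacts to it.

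Our proof uses a spectrum made of bands, as in [16, 21], and nested time scales, as in [19]. Its new step is a simulation (Lemma 5). If the top band has $K$ distinct eigenvalues and spans a factor $K^2$, then almost $K$ steps of any learner can be reproduced by *one* step on the lower bands, with only a constant factor more memory. Repeating this step removes the bands one at a time.

Section 2 defines Gram learners and gives the two-network scheme. Section 3 proves the lower bound. Section 4 treats training sets and sigmoid nodes. Section 5 compares Gram learners with EM-ELM on one fixed problem, and Section 6 concludes.

## 2 Gram Learners and a Two-Network Scheme

The target $f$ and the independent, identically distributed nodes $g_1,g_2,\ldots$ lie in a real separable Hilbert space. This may be $L^2(X)$, or $\mathbb R^D$ for a training set of $D$ samples. Assume $\mathbb E\|g\|^2<\infty$ and put $\Sigma=\mathbb E[g\otimes g]$. We write $\|f\|_{\mathcal H}=\|\Sigma^{-1/2}f\|$ for the reproducing kernel norm associated with the nodes.

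**Definition 1.** *A Gram learner of capacity $m$ stores an array $V_t$ of $m$ vectors, with $V_0=0$. At step $t$ it is told the Gram matrix of $(f,V_{t-1},g_t)$. It then chooses $C_t\in\mathbb R^{(m+1)\times m}$ and sets*

$$V_t=(V_{t-1},g_t)\,C_t .$$

*The matrix $C_t$ may be any measurable function of private randomness and of all the Gram matrices seen so far. The rule may depend on the node law and on the horizon $n$. The output $f_t$ is the first vector of $V_t$.*

I-ELM and CI-ELM have capacity 1. EI-ELM has capacity 2, when every candidate is counted as a node. LCI-ELM with blocks of at most $m$ nodes has capacity $m$, even if the block lengths are chosen adaptively from the inner products. EM-ELM has capacity $n$. The definition excludes re-evaluating an old node, and it excludes operations on individual coordinates, such as sketching.

Fix $\rho,\chi>0$. Starting from $f_0=u_0=0$, consider the following learner of capacity 2:

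$$
\begin{aligned}
h_t&=\frac{t-1}{t}f_{t-1}+\frac1t u_{t-1}, & s_t&=\langle f-h_t,g_t\rangle,\\
f_t&=h_t+\frac{s_t}{\rho}g_t, & u_t&=u_{t-1}+\frac{t\,s_t}{\rho\chi}g_t .
\end{aligned}\tag{1}
$$

**Theorem 1.** *Let $\lambda=\rho\chi/n^2$ and $T=(\Sigma+\lambda I)^{-1}$. Suppose that*

$$\mathbb E[\|g\|^2\,g\otimes g]\preceq\rho\Sigma,\qquad \mathbb E[\langle g,Tg\rangle\, g\otimes g]\preceq\chi\Sigma .$$

*Then (1) satisfies*

$$\mathbb E\|f-f_n\|^2\le e^3\lambda\langle f,Tf\rangle\le e^3\rho\chi\,\|f\|_{\mathcal H}^2/n^2 .$$

*Proof.* Put $a=1/(\rho\chi)$, $\|v\|_T^2=\langle v,Tv\rangle$ and

$$\Psi_t=at^2\|f-f_t\|^2+\|f-u_t\|_T^2 .$$

Write $x=f-f_{t-1}$, $v=f-u_{t-1}$ and $y=f-h_t$, so that $ty=(t-1)x+v$. Since $T\Sigma=I-\lambda T$, conditionally on the past we have

$$
\begin{aligned}
\mathbb E\|f-f_t\|^2&\le\|y\|^2-\langle y,\Sigma y\rangle/\rho,\\
\mathbb E\|f-u_t\|_T^2&\le\|v\|_T^2-2at\langle v,y\rangle+2at\lambda\langle v,Ty\rangle+a^2t^2\chi\langle y,\Sigma y\rangle .
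\end{aligned}
$$

The terms in $\langle y,\Sigma y\rangle$ cancel in $\Psi_t$. Moreover $\|ty\|^2-2\langle v,ty\rangle\le(t-1)^2\|x\|^2$. From $a\lambda=n^{-2}$ and $\|x\|_T\le\lambda^{-1/2}\|x\|$ we get

$$2at\lambda\langle v,Ty\rangle\le\frac2{n^2}\|v\|_T^2+\frac2n\sqrt a\,(t-1)\|x\|\,\|v\|_T\le\frac3n\Psi_{t-1}.$$

Hence $\mathbb E\Psi_n\le(1+3/n)^n\Psi_0\le e^3\langle f,Tf\rangle$. Divide by $an^2=1/\lambda$. □

For centred Gaussian nodes and $A\succeq0$,

$$\mathbb E[\langle g,Ag\rangle\,g\otimes g]=\operatorname{tr}(A\Sigma)\Sigma+2\Sigma A\Sigma\preceq3\operatorname{tr}(A\Sigma)\,\Sigma .\tag{2}$$

Thus, in dimension $D$ with $\operatorname{tr}\Sigma=1$, one may take $\rho=3$ and $\chi=3D$.

## 3 Limit on the Convergence Rate of Gram Learners

We shall show that a Gram learner cannot distinguish a certain low-dimensional node law from the same law with faint noise added in very many dimensions. Under the second law no network of $n$ nodes is accurate. A learner can compute its own error, so it cannot be accurate under the first law either.

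### 3.1 Definitions

Fix $\theta\in(0,1/8)$ and an integer $J\ge1$, and let $K\to\infty$. A *constant* depends only on $\theta$ and $J$. A quantity is *polynomial* if it is at most a constant power of $K$, and *negligible* if it is $O(K^{-c})$ for every $c$. All estimates are uniform over the decision rules involved. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *standard Gaussian* matrix has independent $N(0,1)$ entries. Put

$$R=\lfloor K^{1-2\theta}\rfloor,\qquad \delta=K^{-2},\qquad \zeta=K^{\theta},\qquad \beta=K^{3/2}\log^5K .$$

**Definition 2.** *The band $B$ is the diagonal matrix with eigenvalues*

$$\alpha_i=\sin^2\frac{\pi i}{2K},\qquad 1\le i\le K,$$

*where $\alpha_i$ has multiplicity $K^7$ if $i\le\log K$, and multiplicity $K^2$ otherwise. For $0\le j\le J+1$ let*

$$\Sigma_j=B\oplus\delta B\oplus\cdots\oplus\delta^{j-1}B,\qquad \Sigma_j^+=\Sigma_j\oplus\frac{\delta^j}{16R^J}\,I_{16R^J}.$$

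*Here $\Sigma_0$ is the empty matrix. The symbol $\Sigma_j^*$ stands for either $\Sigma_j$ or $\Sigma_j^+$. The last $16R^J$ coordinates of $\Sigma_j^+$ are called additional.*

The dimensions and the inverse eigenvalues of these matrices are polynomial. We have $\delta\le\alpha_1$, and

$$\Sigma_{j+1}^*=B\oplus\delta\Sigma_j^*,\qquad\|\Sigma_j^*\|\le1,\qquad\|\Sigma_j^*\|_F^2=O(K^3\log^5K).\tag{3}$$

**Definition 3.** *A tester is a Gram learner without a target. It starts from a fixed array $V_0$ that vanishes on the additional coordinates, and it ends by outputting a bit computed from its observations and its private randomness.*

The induction needs a wider class of processes.

**Definition 4.** *A controller of width $p$, degree $d\ge1$ and length $T$, run on a diagonal matrix $\Sigma$, generates matrices with $p$ columns by*

$$X_0=X^\circ+W_0,\qquad X_t=\sum_{k=0}^d\Sigma^kX_{t-1}A_{t,k}+W_t\quad(1\le t\le T).\tag{4}$$

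*The $W_t$ are independent standard Gaussian matrices, and $X^\circ$ is fixed. The $p\times p$ matrices $A_{t,k}$ are measurable functions of private randomness and of the moments*

$$X_s^{\mathrm T}\Sigma^kX_s,\qquad s<t,\quad1\le k\le d .$$

*Together with $A_{T,\cdot}$ the controller outputs a bit. It is bounded on $\Sigma$ if $\max_t\|X_t\|_F\le\Gamma$ with probability $1-o(1)$, for a polynomial $\Gamma$.*

When a controller is run on both $\Sigma_j$ and $\Sigma_j^+$, it uses the same rule and the same $X^\circ$, extended by zero on the additional rows. The moment of degree 0 is never observed.

### 3.2 Preparatory Lemmas

We use three standard facts.

**Lemma 1.** *(a) [23] If $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.*

*(b) [24] Let $Z$ be standard Gaussian, $A$ symmetric and $t\ge1$. Each entry of $Z^{\mathrm T}AZ-(\operatorname{tr}A)I$ exceeds $t\|A\|_F$ in absolute value with probability at most $2e^{-ct}$, where $c>0$ is absolute.*

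*(c) [25] The total variation distance between $N(a,I)$ and $N(b,I)$ is at most $\|a-b\|$. That between $N(0,S)$ and $N(0,S')$ is at most $2\|S^{-1/2}S'S^{-1/2}-I\|_F$.*

For a matrix polynomial $\Phi$, let $\Phi^{(q)}$ be its Taylor polynomial of degree $q$ at 0.

**Lemma 2.** *Let $d$ be constant and $K$ large. Suppose that $\Phi$ has degree at most $dR$ and $\|\Phi(\alpha_i)\|\le\Gamma$ for all $i$. Then, for $0\le\lambda\le1$,*

$$\|\Phi(\lambda)\|\le2\Gamma,\qquad\|\Phi(\lambda)-\Phi^{(q)}(\lambda)\|\le2\Gamma\,(2d^2R^2\lambda)^{q+1}.$$

*Proof.* By testing against unit vectors we may assume that $\Phi$ is scalar. The function $\Phi(\sin^2(\varphi/2))$ is a trigonometric polynomial of degree at most $dR$. Let $S$ be its supremum norm. By Bernstein's inequality [26], its derivative is at most $dRS$ in absolute value. Every $\varphi\in[0,\pi]$ is within $\pi/K$ of a point $\pi i/K$ with $1\le i\le K$. Therefore $S\le\Gamma+\pi dRS/K$, and $S\le2\Gamma$.

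Markov's inequality [26] says that, on $[0,1]$, differentiation multiplies the supremum norm of a polynomial of degree at most $dR$ by at most $2d^2R^2$. Apply it $q+1$ times in Taylor's formula. □

A tester stores its vectors exactly, while (4) perturbs them in every round. The next lemma shows that this makes no difference, because a small perturbation can be read as a small rotation of the space.

**Lemma 3.** *For every tester of capacity $m\le K^\theta$ with $R^J$ steps, there is a controller of width $m+1$, degree 1 and length $R^J$ with the following property. On each of $\Sigma=\Sigma_{J+1}$ and $\Sigma=\Sigma^+_{J+1}$ it is bounded, and its probability of outputting 1 is within $o(1)$ of that of the tester on nodes $N(0,\Sigma)$.*

*Proof.* Write $V_0=Q_0S_0$, where $Q_0$ has $m$ orthonormal columns that vanish on the additional coordinates. Let $\Gamma_0$ be a large power of $K$. The controller maintains

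$$X_t=(\Gamma_0\Sigma^{-1/2}Q_t,\ 0)+W_t,$$

where $Q_t$ has orthonormal columns, and it keeps an $m\times m$ matrix $S_t$. Such a controller is bounded.

Write $\Sigma^{1/2}X_{t-1}=(\Gamma_0F,\ g_t)$. Then $g_t\sim N(0,\Sigma)$ is independent of $F$ and of the earlier rounds. Put $\widehat Q=F(F^{\mathrm T}F)^{-1/2}$. The observed moment $X_{t-1}^{\mathrm T}\Sigma X_{t-1}$ determines the Gram matrix of $(\widehat Q,g_t)$. The controller passes the Gram matrix of $(\widehat QS_{t-1},g_t)$ to the tester, receives $C_t$, and factors

$$(\widehat QS_{t-1},g_t)\,C_t=Q_tS_t,$$

with the columns of $Q_t$ in the span of $(\widehat Q,g_t)$. All coefficients in this factorization can be computed from the observed moment. So this is a round of the form (4), in which only $A_{t,0}$ is nonzero.

Put $\eta=\|F-Q_{t-1}\|$. Outside a negligible event, $\Gamma_0\eta$ is at most a polynomial that does not depend on $\Gamma_0$. Also $\|\widehat Q-Q_{t-1}\|\le2\eta$. The matrix

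$$\widehat QQ_{t-1}^{\mathrm T}+(I-\widehat Q\widehat Q^{\mathrm T})(I-Q_{t-1}Q_{t-1}^{\mathrm T})$$

is within $4\eta$ of $I$. Its orthogonal polar factor $O_t$ satisfies $O_tQ_{t-1}=\widehat Q$ and $\|O_t-I\|\le8\eta$.

Let $\Pi_t=O_t\cdots O_1$, and let $\widetilde V_t$ be the array of the tester when it is run on the nodes $\tilde g_t=\Pi_t^{\mathrm T}g_t$. By induction, $(\widehat QS_{t-1},g_t)=\Pi_t(\widetilde V_{t-1},\tilde g_t)$ and $Q_tS_t=\Pi_t\widetilde V_t$. So the simulated tester sees exactly what it would see on the nodes $\tilde g_t$.

Given the past and $F$, the law of $\tilde g_t$ is $N(0,\Pi_t^{\mathrm T}\Sigma\Pi_t)$. By Lemma 1(c), it is within a polynomial multiple of $\|\Pi_t-I\|$ of $N(0,\Sigma)$. If $\Gamma_0$ is a large enough power of $K$, these distances have sum $o(1)$. □

We next show that the eigenspaces of multiplicity $K^7$ in one band hide everything below them. Let $\ell$ be constant. For $1\le i\le\ell$ put

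$$\psi_i(\lambda)=\frac{\lambda}{\alpha_i}\prod_{i'\le\ell,\ i'\ne i}\frac{\lambda-\alpha_{i'}}{\alpha_i-\alpha_{i'}} .$$

Lagrange interpolation of $\lambda^{k-1}$, and the relation $\alpha_i\sim(\pi i/2K)^2$, give

$$\lambda^k=\sum_{i\le\ell}\alpha_i^k\psi_i(\lambda)\quad(1\le k\le\ell),\qquad|\psi_i(\lambda)|=O(\lambda/\delta)\quad(0\le\lambda\le\delta).\tag{5}$$

Let $0\le j\le J$ and $\Omega=\delta\Sigma_j^*$. Let $Z$ be standard Gaussian, with rows indexed as those of $\Omega$ and with $r=O(K^{1-\theta})$ columns. Define

$$\kappa_i=\operatorname{tr}\psi_i(\delta\Sigma_j),\qquad\Lambda_i=Z^{\mathrm T}\psi_i(\Omega)Z-\kappa_iI .$$

The numbers $\kappa_i$ are the same for both choices of $\Sigma_j^*$. Let $N_i=H_i^{\mathrm T}H_i$, where $H_1,\ldots,H_\ell$ are $\nu\times r$ standard Gaussian matrices, independent of each other and of $Z$, and $K^7/2\le\nu\le K^7$. By (5),

$$\sum_{i\le\ell}\alpha_i^kN_i+Z^{\mathrm T}\Omega^kZ=\sum_{i\le\ell}\alpha_i^k\,(N_i+\Lambda_i+\kappa_iI),\qquad1\le k\le\ell .\tag{6}$$

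**Lemma 4.** *Let $\mathsf P$ be the law of $(Z,\widetilde N)$ when $\widetilde N_i=N_i+\Lambda_i$, and let $\mathsf Q$ be its law when $\widetilde N_i=N_i$. There is a set $\mathcal E$, with negligible complement under both laws, on which all entries of the $\Lambda_i/\beta$ lie in $[-1,1]$ and*

$$\frac{d\mathsf P}{d\mathsf Q}=1+\sum_\mu c_\mu(\widetilde N)\,\mu(\Lambda/\beta).$$

*Here $\mu$ runs over the nonconstant monomials in those entries. The functions $c_\mu$ do not depend on the choice of $\Sigma_j^*$, and everywhere*

$$\sum_\mu|c_\mu|\,\zeta^{\deg\mu}\le1 .\tag{7}$$

*In particular, $\mathsf P$ and $\mathsf Q$ are within $O(1/\zeta)$ in total variation.*

*Proof.* Let $\mathcal E$ be the set on which all entries of the $\Lambda_i$ are at most $\beta$ in absolute value and

$$\|\widetilde N_i-\nu I\|\le K^{4-\theta/2}\log K\qquad(i\le\ell).\tag{8}$$

By (3) and (5), $\|\psi_i(\Omega)\|_F=O(K^{3/2}\log^{5/2}K)$ and $\operatorname{tr}\psi_i(\Omega)-\kappa_i=O(1)$. Lemma 1(b) with $t=\log^2K$ gives the bound on the entries outside a negligible event. Lemma 1(a) with $t=K^{(1-\theta)/2}$ gives $\|N_i-\nu I\|=O(K^{4-\theta/2})$ outside a negligible event. Since $\|\Lambda_i\|\le r\beta=O(K^3)$, the complement of $\mathcal E$ is negligible under both laws.

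The density of $N_i$ is proportional to $(\det N)^{(\nu-r-1)/2}e^{-\operatorname{tr}N/2}$ on positive definite matrices. On $\mathcal E$, the logarithm of $d\mathsf P/d\mathsf Q$ is therefore the sum over $i$ of

$$\frac12\operatorname{tr}\Big[\big(I-(\nu-r-1)\widetilde N_i^{-1}\big)\Lambda_i\Big]-\frac{\nu-r-1}{2}\sum_{k\ge2}\frac1k\operatorname{tr}\big[(\widetilde N_i^{-1}\Lambda_i)^k\big].\tag{9}$$

Give a power series $\sum_\mu a_\mu\,\mu(\Lambda/\beta)$ the norm $\sum_\mu|a_\mu|\zeta^{\deg\mu}$. This norm is submultiplicative. The absolute values of the entries of an $r\times r$ matrix $M$ have sum at most $r^{3/2}\|M\|$. Hence $\operatorname{tr}[(M\Lambda_i)^k]$ has norm at most $(\zeta\beta r^{3/2}\|M\|)^k$. We have

$$\zeta\beta r^{3/2}=O(K^{3-\theta/2}\log^5K).$$

By (8),

$$\|I-(\nu-r-1)\widetilde N_i^{-1}\|=O(K^{-3-\theta/2}\log K),\qquad \|\widetilde N_i^{-1}\|=O(K^{-7}).$$

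So the first term of (9) has norm $O(K^{-\theta}\log^6K)$, and the second has norm $O(K^7\cdot K^{-8})$. Exponentiating, $d\mathsf P/d\mathsf Q-1$ has norm $o(1)$. This proves (7) where (8) holds. Elsewhere set all $c_\mu=0$. □

### 3.3 Removing One Band

**Lemma 5.** *Let $1\le j\le J$ and let $T$ be polynomial. Let $\mathcal A$ be a controller of width $p=O(K^\theta)$, constant degree $d$ and length $RT$, bounded on both matrices $\Sigma_{j+1}^*$. Then there is a controller $\mathcal A'$ of width $O(K^\theta)$, constant degree and length $T$, bounded on both matrices $\Sigma_j^*$, such that in both cases*

$$\Pr\{\mathcal A'\text{ outputs 1 on }\Sigma_j^*\}=\Pr\{\mathcal A\text{ outputs 1 on }\Sigma_{j+1}^*\}+o(1).$$

*Proof.* Write $\Sigma_{j+1}^*=B\oplus\Omega$ with $\Omega=\delta\Sigma_j^*$. Cut the run into $T$ blocks of $R$ rounds, and within a block label the times $0,\ldots,R$. Put

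$$A_t(\lambda)=\sum_k\lambda^kA_{t,k},\qquad\Phi_{s,t}=A_{s+1}\cdots A_t,\qquad\Phi_{t,t}=I .$$

These polynomials have degree at most $dR$. A row of $X_t$ that belongs to the eigenvalue $\lambda$ satisfies

$$x_t=x_0\Phi_{0,t}(\lambda)+\sum_{s=1}^tw_s\Phi_{s,t}(\lambda).\tag{10}$$

*Step 1: the polynomials are bounded.* Restrict the matrix $(X_0,W_1,\ldots,W_R)$ to the rows of $B$ with eigenvalue $\alpha_i$. Condition on everything that precedes the noise in $X_0$. The restricted matrix is then a fixed matrix of rank at most $p$ plus a standard Gaussian matrix.

Project away the range of the fixed matrix. What remains is standard Gaussian, with at least $K^2-p$ rows and $(R+1)p=o(K)$ columns. By Lemma 1(a), outside a negligible event, the restricted matrix has least singular value at least 1, for every $i$ and every block.

On this event (10) gives $\|\Phi_{s,t}(\alpha_i)\|\le\|X_t\|$, however the coefficients were chosen. So, with probability $1-o(1)$, Lemma 2 applies to all the $\Phi_{s,t}$ with a polynomial $\Gamma$.

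*Step 2: truncation.* Let $q$ be a constant to be fixed, and put $\ell=d+2q$. Call a row *low* if it belongs to $\Omega$ or to one of the eigenvalues $\alpha_1,\ldots,\alpha_\ell$ of $B$. Call the other rows *high*.

Define the *truncated process* by replacing each $\Phi_{s,t}$ in (10) with $\Phi_{s,t}^{(q)}$ on the low rows. The high rows still follow (10). The coefficients are still chosen by $\mathcal A$, now from the moments of the truncated process.

Given the same path up to time $t-1$, both processes choose the same $A_t$. In both, $X_t$ is Gaussian with identity covariance. On a low row the two means differ by

$$x_0\big(\Phi^{(q)}_{0,t-1}A_t-\Phi^{(q)}_{0,t}\big)(\lambda)+\sum_{s=1}^{t-1}w_s\big(\Phi^{(q)}_{s,t-1}A_t-\Phi^{(q)}_{s,t}\big)(\lambda),$$

where the $w_s$ are the noise rows of the truncated process. Suppose that $\|X_0\|_F\le\Gamma$, that the polynomials obey the bounds of Step 1, and that this noise has polynomial norm. Since $\Phi_{s,t-1}A_t=\Phi_{s,t}$ and $A_t=\Phi_{t-1,t}$, Lemma 2 bounds the Frobenius norm of the difference by

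$$K^{c}\,(2d^2R^2\alpha_\ell)^{q+1}=K^c\cdot O(K^{-4\theta(q+1)}),$$

with $c$ independent of $q$. Fix $q$ so large that $RT$ times this bound is $o(1)$.

Couple the two processes maximally, round by round. The probability that our suppositions ever fail while the paths agree is $o(1)$. By Lemma 1(c), the entire paths therefore agree with probability $1-o(1)$. It remains to simulate the truncated process.

*Step 3: the data that determine a block.* Fix the state at the start of a block. It consists of $X_0$ and the history of $\mathcal A$, including its private randomness. Let $W=(W_1,\ldots,W_{R-1})$, which has $r=(R-1)p=O(K^{1-\theta})$ columns. Let $Y$ and $Z$ be the $\Omega$-rows of $X_0$ and of $W$.

For $i\le\ell$, split the $\alpha_i$-rows of $W$ into two independent parts. The *parallel* part is the projection onto a $p$-dimensional subspace that contains the corresponding columns of $X_0$. The other part is represented by a standard Gaussian matrix $H_i$ with $\nu=K^7-p$ rows. Define $N_i$, $\Lambda_i$ and $\widetilde N_i=N_i+\Lambda_i$ as in Lemma 4. Let $\omega$ collect the parallel parts and the high rows of $W$. It is independent of $(Z,H_1,\ldots,H_\ell)$.

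Let the columns of $U$ be an orthonormal basis for the span of the columns of $\Omega Y,\ldots,\Omega^\ell Y$. We take

$$U=\sum_{k=1}^\ell\Omega^kYE_k,$$

where the $E_k$ are computed from the moments of $Y$ of degrees $2,\ldots,2\ell$. Put $\xi=U^{\mathrm T}Z$, which is standard Gaussian.

For $t<R$, the low rows of $X_t$ are obtained from those of $(X_0,W)$ by polynomials of degree at most $q$. Their contribution to the observed moments is therefore determined by the coefficients chosen so far and by the moments of the low rows of $(X_0,W)$ of degrees $1,\ldots,\ell$. These moments are of three kinds.

- The moments of $X_0$ with itself are determined by the $B$-rows of $X_0$ and the moments of $Y$.
- The moments of $X_0$ with $W$ also need $\omega$ and $\xi$, because $Y^{\mathrm T}\Omega^kZ=Y^{\mathrm T}\Omega^kU\xi$.
- The moments of $W$ with itself are determined by $\omega$ and $\widetilde N$, by (6).

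By induction on $t$, all the coefficients $A_1,\ldots,A_R$ are functions of $(\omega,\xi,\widetilde N)$. So is the output bit, in the last block. To evaluate these functions one needs only the history of $\mathcal A$, the $B$-rows of $X_0$, and the moments of $Y$ of degrees $1,\ldots,2\ell$.

At the end of the block, the $\Omega$-rows of $X_R-W_R$ have the form

$$\sum_{k=0}^q\Omega^k\,(YF_k+ZF_k').\tag{11}$$

The other low rows have the same form, with the same $F_k$ and $F_k'$. Let the columns of $P$ be an orthonormal basis for the span of the columns of $F_0',\ldots,F_q'$. Then $P$ is a function of $(\omega,\xi,\widetilde N)$, and it has at most $(q+1)p$ columns. Once the coefficients are known, $Z$ and $H_i$ enter $X_R$ only through $ZP$ and $H_iP$.

The law of $H_i$ is invariant under rotations from the left. So, given $(\omega,Z,\widetilde N)$, the matrices $H_iP$ are independent and uniformly rotated, with Gram matrices

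$$P^{\mathrm T}N_iP=P^{\mathrm T}\widetilde N_iP+\kappa_iI-(ZP)^{\mathrm T}\psi_i(\Omega)ZP .\tag{12}$$

It therefore suffices to produce $(\omega,\xi,\widetilde N,ZP)$ with nearly the correct joint law. Only the few columns $ZP$ are needed as actual vectors.

*Step 4: one round simulates a block.* Let $b$ be a constant to be fixed. The controller $\mathcal A'$ keeps the $B$-rows of $X_0$ and the history of $\mathcal A$ as private numbers. Its own matrix is $(Y,G_1,\ldots,G_b)$. Each $G_a$ consists of $(q+1)p+2b$ columns of pure noise, obtained by giving those columns zero coefficients in (4). Given the state at the start of the block, the $G_a$ are independent standard Gaussian matrices. The degree of $\mathcal A'$ is $3\ell$. Powers of $\Omega$ and of $\Sigma_j^*$ differ only by known factors.

For each $a\le b$, the controller makes the following independent trial.

1. It privately draws $(\omega,\xi,\widetilde N)$ from their law under $\mathsf Q$, in which the three are independent. It computes the coefficients of the block and the matrix $P$.

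2. It selects a monomial $\mu$ of degree at most $b$ with probability $\zeta|c_\mu(\widetilde N)|$, and selects none with the remaining probability. This is possible by (7).

3. It extends $P$ to a matrix $P'$ with orthonormal columns whose span contains the coordinate vectors indexed in $\mu$. There are at most $2b$ of these. Using as many columns of $G_a$ as $P'$ has, it defines
$$ZP':=U\xi P'+(I-UU^{\mathrm T})G_a .\tag{13}$$
This is the conditional law of $ZP'$ under $\mathsf Q$, given $(\omega,\xi,\widetilde N,\mu)$.

4. It computes $\mu(\Lambda/\beta)$ and clips it to $[-1,1]$, obtaining a number $z$. It accepts the trial with probability
$$\frac{1+\zeta^{-1}\operatorname{sgn}(c_\mu)\,z}{1+\zeta^{-1}} .$$
If no monomial was selected, the numerator is 1.

Acceptance based on an unbiased estimate of a density ratio goes back to Kennedy and Kuti [22]. Its use here is that one monomial involves only a constant number of the $r$ columns of $Z$.

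All these operations are available to $\mathcal A'$. The matrix $U^{\mathrm T}G_a$ is computed from observed moments. So (13) is a polynomial of degree at most $\ell$ in $\Omega$, with known coefficients, applied to $(Y,G_a)$. Since $\psi_i(0)=0$, the matrix $(ZP')^{\mathrm T}\psi_i(\Omega)ZP'$ is determined by moments of degrees $1,\ldots,3\ell$. It gives both (12) and the entries of $\Lambda$ that occur in $\mu$.

Average the acceptance probability over $\mu$, and multiply it by $1+\zeta^{-1}$. On $\mathcal E$ the result is

$$1+\sum_{\deg\mu\le b}c_\mu\,\mu(\Lambda/\beta).$$

By Lemma 4 this is within $\zeta^{-b}$ of $d\mathsf P/d\mathsf Q$. Off $\mathcal E$ the result is at most 2. So the law of an accepted $(\omega,\xi,\widetilde N,ZP)$ is within $O(\zeta^{-b})$ of its true law in total variation. A trial is rejected with probability at most $2/\zeta$, so all $b$ trials are rejected with probability $O(\zeta^{-b})$.

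The controller takes the first accepted trial. It draws the $H_iP$ according to (12), draws the $B$-rows of $W_R$, and updates its private numbers. It then chooses the coefficients of its own round so that the new $Y$ equals (11) plus fresh noise. This needs degree at most $q+\ell\le3\ell$. If no trial is accepted, or if a formula is undefined, it acts arbitrarily. These cases are included in the error $O(\zeta^{-b})$.

This error bound is uniform in the state at the start of the block. Fix $b$ so that $T\zeta^{-b}=o(1)$. Initially $Y$ consists of the $\Omega$-rows of $X^\circ$ plus noise, and the $B$-rows are drawn privately. The states at all block boundaries, and the output bit, then agree with those of the truncated process with probability $1-o(1)$ under a coupling. In particular, $\mathcal A'$ is bounded. Its rule makes no reference to which of the two matrices $\Sigma_j^*$ it is run on. □

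**Lemma 6.** *For a tester of capacity at most $K^\theta$ with at most $R^J$ steps, the probabilities of outputting 1 on nodes $N(0,\Sigma_{J+1})$ and on nodes $N(0,\Sigma_{J+1}^+)$ differ by $o(1)$.*

*Proof.* Apply Lemma 3, and then apply Lemma 5 $J$ times. We obtain a controller of width $p=O(K^\theta)$, constant degree $\ell$ and length 1, which is run on $B$ or on $B\oplus\delta\Sigma_0^+$. Its bit depends only on its private randomness and on the moments of $X^\circ+W_0$.

For $i\le\ell$, split the $\alpha_i$-rows of $W_0$ as in Step 3, using a $p$-dimensional subspace that contains the corresponding columns of $X^\circ$. Use (6) with $j=0$, $r=p$ and $\kappa_i=0$. In the two cases the moment of degree $k$ equals

$$M_k+\sum_{i\le\ell}\alpha_i^kN_i\qquad\text{and}\qquad M_k+\sum_{i\le\ell}\alpha_i^k(N_i+\Lambda_i).$$

The family $(M_k)$ has the same law in both cases and is independent of $(N,\Lambda)$. By Lemma 4, the two laws of the moments are within $o(1)$. □

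### 3.4 The Lower Bound

**Theorem 2.** *Let $0<\varepsilon<1$. For every sufficiently large $n$ there are a dimension $D\le n^\varepsilon$ and a positive definite $D\times D$ matrix $\Sigma$ of trace 1 with the following property. If $f,g_1,g_2,\ldots$ are independent with law $N(0,\Sigma)$, then every Gram learner of capacity $m\le n^{\varepsilon^2/500}$ satisfies*

$$\Pr\Big\{\min_{1\le t\le n}\|f-f_t\|^2\ge n^{-2-\varepsilon}\Big\}=1-o(1).$$

*The $o(1)$ is uniform over learners. The statement also holds if $V_0$ is any fixed array.*

*Proof.* Take $\theta=\varepsilon/20$ and $J=\lceil20/\varepsilon\rceil$. Let $K$ be the least integer with $R^J\ge n+1$. Then

$$K\sim n^{1/((1-2\theta)J)} .$$

Since $\theta/J\ge\varepsilon^2/420$, we have $m+1\le K^\theta$ for large $n$. The dimension $D$ of $\Sigma_{J+1}$ satisfies $D\le K^8\le n^\varepsilon$.

Turn the learner into a tester of capacity $m+1$. The tester stores its first node, calls it $f$, and runs the learner on the next $n$ nodes. It outputs 1 if $\|f-f_t\|^2<\delta^{J+1}/4$ for some $t\le n$. It can decide this from the Gram matrices.

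Suppose that the nodes have law $N(0,\Sigma^+_{J+1})$. The additional coordinates of $(f,g_1,\ldots,g_n)$ form a $16R^J\times(n+1)$ standard Gaussian matrix multiplied by $(\delta^{J+1}/(16R^J))^{1/2}$. By Lemma 1(a), outside a negligible event, the least singular value of this product is at least $\delta^{(J+1)/2}/2$. On these coordinates, $f-f_t$ is a combination of its columns with first coefficient 1. So the tester outputs 1 with negligible probability.

By Lemma 6, the tester outputs 1 with probability $o(1)$ on nodes $N(0,\Sigma_{J+1})$ as well. Now take $\Sigma=\Sigma_{J+1}/\operatorname{tr}\Sigma_{J+1}$. Rescaling preserves the class of Gram learners, and $\operatorname{tr}\Sigma_{J+1}\le K^8$. With probability $1-o(1)$ all the squared errors are therefore at least $K^{-2J-10}/4$. This exceeds $n^{-2-\varepsilon}$ for large $n$, because

$$\frac{2J+10}{(1-2\theta)J}\le\frac{2+\varepsilon/2}{1-\varepsilon/10}<2+\varepsilon .\qquad\square$$

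On this problem EM-ELM has zero error after $D$ nodes, almost surely. Moreover $\mathbb E\|f\|_{\mathcal H}^2=D$. By Theorem 1 and (2), the scheme (1) has expected squared error at most

$$9e^3D^2/n^2\le9e^3n^{-2+2\varepsilon}.$$

So the exponent 2 in Theorem 2 cannot be lowered.

## 4 Gram Learners in Real Applications

### 4.1 Algorithm Based on the Training Set

On a training set of $D$ samples, each function is replaced by its vector of values. The scheme (1) then stores two such vectors and uses $O(D)$ operations per node, apart from evaluating the node. This is the order of cost of I-ELM.

Summing the identity $tf_t=(t-1)f_{t-1}+u_{t-1}+ts_tg_t/\rho$ gives the output weights of $f_n$:

$$\beta_t=\frac{t\,s_t}{\rho\,n}\Big(1+\frac{n-t}{\chi}\Big),\qquad1\le t\le n .$$

For a given horizon $n$, each weight can thus be recorded when its node arrives.

### 4.2 Sigmoid Nodes on a Training Set

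**Corollary 1.** *Let $\sigma$ be the logistic function or $\tanh$, and let $0<\varepsilon<1$. For every large $n$ there are $D\le n^\varepsilon$ distinct inputs in $[-1,1]^D$, a centred Gaussian law with positive density for $(\boldsymbol a,b)$, and a random affine target whose training vector $\boldsymbol y$ has $\mathbb E\|\boldsymbol y\|^2=1$, such that the following hold for the nodes $\sigma(\boldsymbol a\cdot\boldsymbol x+b)$.*

*1) EM-ELM interpolates the training set with $D$ nodes, almost surely.*

*2) Every Gram learner of capacity $m$, with $m+1\le n^{\varepsilon^2/500}$, has $\|\boldsymbol y-\boldsymbol f_n\|^2\ge n^{-2-\varepsilon}$ with probability $1-o(1)$.*

*Proof.* Take $\Sigma$ from Theorem 2, and let $\mathbf 1$ be the vector of ones. Choose $\gamma>0$ with $\Sigma-\gamma^2\mathbf 1\mathbf 1^{\mathrm T}\succ0$. Let the inputs be the rows of the square root of this matrix. They are linearly independent and have norm at most 1.

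If $(\boldsymbol a,b)\sim N(0,I\oplus\gamma^2)$, the values of $\boldsymbol a\cdot\boldsymbol x+b$ at the inputs have law $N(0,\Sigma)$. Draw the target in this way. Draw the node parameters from the same law multiplied by a small $\tau>0$. A node vector is then

$$\sigma(0)\mathbf 1+\tau\sigma'(0)\,g^{(\tau)},\qquad g^{(\tau)}=\frac{\sigma(\tau g)-\sigma(0)\mathbf 1}{\tau\sigma'(0)},\qquad g\sim N(0,\Sigma).$$

It has a density in $\mathbb R^D$, which proves 1).

As $\tau\to0$, the density of $g^{(\tau)}$ tends pointwise to that of $g$. By Scheffé's lemma we can fix $\tau$ so that the two laws are within $n^{-2}$ in total variation. A Gram learner on the sigmoid nodes is a Gram learner on the nodes $g^{(\tau)}$ that also stores $\mathbf 1$. Theorem 2 gives 2). □

## 5 Comparison Between Gram Learners and EM-ELM

The problem in Theorem 2 depends on $n$. We now combine these problems into a single one.

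**Theorem 3.** *Let $2\le m(n)=n^{o(1)}$. There are a node law on a separable Hilbert space with $\mathbb E\|g\|^2\le1$, and an independent random target with $\mathbb E\|f\|_{\mathcal H}^2<\infty$, such that the following hold as $n\to\infty$.*

*1) EM-ELM has $\mathbb E\|f-f_n\|^2=O(n^{-A})$ for every $A>0$.*

*2) Every Gram learner of capacity $m(n)$ has $\mathbb E\|f-f_n\|^2\ge n^{-2-o(1)}$, uniformly over learners.*

*3) The scheme (1), with $\rho=3$ and a suitable $\chi=\chi_n$, has $\mathbb E\|f-f_n\|^2\le n^{-2+o(1)}$.*

*Proof.* Let $\varepsilon_i$ decrease to 0 so slowly that the following hold for all $i\ge i_0$, where $i_0\ge2$:

- Theorem 2 holds for $n=2^i$ and $\varepsilon=\varepsilon_i$, with probability at least $1/2$;
- the capacity it permits is at least $\max_{n\le2^i}m(n)$;
- $\Delta_i:=2^{i\varepsilon_i}\ge i^2$.

Let $\Sigma^{(i)}$ be the resulting covariance, on a space $\mathcal X_i$ of dimension $D_i\le\Delta_i$. We work in the orthogonal sum of the $\mathcal X_i$. Let $\pi_i$ be probabilities proportional to $i^{-2}$, so that $\pi_i\ge i^{-2}$. Put

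$$a_i^2=2^{-i\sqrt{\varepsilon_i}}=\Delta_i^{-1/\sqrt{\varepsilon_i}},\qquad c_i^2=\frac{\pi_ia_i^2}{i^2D_i}.$$

With probability $\pi_i$, a node is drawn from $N(0,a_i^2\Sigma^{(i)})$ in $\mathcal X_i$. The target is $f=\sum_ic_if^{(i)}$, with independent $f^{(i)}\sim N(0,\Sigma^{(i)})$. Then

$$\Sigma=\bigoplus_i\pi_ia_i^2\Sigma^{(i)},\qquad\mathbb E\|f\|_{\mathcal H}^2=\sum_ii^{-2}<\infty .$$

1) Least squares acts separately on each $\mathcal X_i$, and it is almost surely exact there once $D_i$ nodes of type $i$ have arrived. If $\Delta_i\le n^{1/3}$, then $n\pi_i\ge n^{2/3}\ge2D_i$ for large $n$. By Chernoff's bound, too few such nodes arrive with probability at most $\exp(-n^{2/3}/8)$.

Each remaining component contributes at most

$$c_i^2\le i^{-2}\,n^{-1/(3\sqrt{\varepsilon_i})} .$$

The least remaining index tends to infinity with $n$, which proves 1).

2) Let $2^{i-1}<n\le2^i$. A Gram learner for the combined problem gives a Gram learner of the same capacity for problem $i$. The latter draws the node types and all components outside $\mathcal X_i$ privately, and keeps them as numbers. It adds their contributions to the suitably scaled Gram matrices, and it ignores its own node when the type is not $i$. Its output is the $\mathcal X_i$-component of $f_n$, divided by $c_i$. By Theorem 2,

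$$\mathbb E\|f-f_n\|^2\ge\tfrac12c_i^2\,2^{-i(2+\varepsilon_i)}=n^{-2-o(1)} .$$

3) Put

$$\chi_n=3\max\Big\{1,\ \sup_i\min\big(D_i/\pi_i,\ n^2a_i^2\big)\Big\}.$$

Then $\lambda=3\chi_n/n^2\ge n^{-2}$. Applying (2) on each $\mathcal X_i$ verifies both hypotheses of Theorem 1.

If $n^2a_i^2\ge1$, then $\Delta_i\le n^{2\sqrt{\varepsilon_i}}$, so $D_i/\pi_i\le\Delta_i^2\le n^{4\sqrt{\varepsilon_i}}$. Any fixed finite set of indices contributes only a constant to the supremum. Hence $\chi_n=n^{o(1)}$, and Theorem 1 gives 3). □

## 6 Conclusions

LCI-ELM belongs to a class of learners that reach their old nodes only through a few whole networks and their inner products. We showed that the optimal worst-case exponent of the squared error in this class is 2, on problems where full refitting converges faster than every power. Two stored networks attain this exponent. No block schedule, nonlinear rule or amount of scalar computation improves it while the capacity is $n^{o(1)}$.

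The lower bounds concern constructed node laws, and they measure approximation or training error. The sigmoid example uses small weights and a specially chosen training set. It remains open whether the same barrier holds for the usual sigmoid nodes on a fixed input domain. The capacity $n^{\varepsilon^2/500}$ in Theorem 2 is also much smaller than the dimension, and the best rate for capacities between the two is not determined here.
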